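# Optimal Delay of Open-Loop Aloha Reservation in Multichannel Opportunistic Spectrum Access: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest mean delay of Aloha-type channel reservation when the access probabilities follow an open-loop schedule. They may depend on the slot number, but not on feedback, queue lengths or past attempts, and they are common to all nodes that share a control channel. The network has $N$ homogeneous nodes, Bernoulli arrivals of fixed total rate, geometric packet lengths, memoryless primary users, and a sufficiently large constant number of data channels per control channel. Let $\kappa$ be the ratio of the total Aloha capacity of the control channels to the reservation load. We prove that, for a fixed number of control channels and $r<\kappa<r+1$ with $r\ge1$ an integer, the optimal delay has the order of the $(r-1)$-fold iterated logarithm of $N$. It is thus $\Theta(N)$, $\Theta(\log N)$, $\Theta(\log\log N)$, and so on. The lower bound covers every such schedule and every division of the nodes into disjoint clusters, and a periodic schedule attains it. Bounded delay is possible with a number of control channels proportional to $\log^*N$, and we find the sharp constant. The results hold for both the buffering and the switching MAC protocols. They are asymptotic in $N$, and they leave integer values of $\kappa$ open.

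## I. Introduction

In many opportunistic spectrum access (OSA) networks, a cognitive radio node must win an Aloha-type competition on a control channel before it can use a data channel. The saturation throughput of such medium access control (MAC) protocols was analyzed in [2], [3]. Azarfar, Frigon and Sansò [1] studied their delay under unsaturated traffic, using Markov chains, queueing approximations and simulation. They identified the control channel as the bottleneck and observed that the access probability which minimizes delay is much larger than the one suited to saturation. They also found that splitting the users into clusters, each with its own control channel, reduces the delay. Their work ends with a call for other control channel strategies. It leaves open how small the delay can be made, and how much an additional control channel is worth.

In the literature, Aloha with a constant access probability is associated with a delay linear in the number of nodes [4]. A larger probability gives short delays for a long time, until a fluctuation congests the channel [5], [6]. The known remedies make the nodes adaptive. Hajek and van Loon [7] control the access probability through channel feedback. Raghavan and Upfal [8] obtain $O(\log N)$ delay at loads up to about $1/10$, and Goldberg, MacKenzie, Paterson and Srinivasan [9] obtain constant delay at every load below $1/e$. In both protocols, a user's behavior depends on its own history. Cai et al. [12] combine a global clock with the age of a packet to reduce latency under adversarial arrivals.

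Our objective is to find what is achievable when the nodes remain as simple as in [1]. A competing node flips a coin in each slot, remembers nothing about earlier attempts, and learns only of its own success. The one addition is a common slot counter, on which the bias of the coin may depend.

The main contribution is the order of the optimal delay in this class, for the traffic and channel model of [1] with enough data channels. Let $\kappa$ be the control capacity divided by the reservation load.

| $\kappa$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $\cdots$ |
|---|---|---|---|---|---|
| Optimal delay, large $N$ | $\infty$ | $\Theta(N)$ | $\Theta(\log N)$ | $\Theta(\log\log N)$ | $\cdots$ |

Each further unit of $\kappa$ replaces the delay by its logarithm, and no schedule in the class does better. In contrast, a fixed number of clusters with constant access probabilities always has delay $\Omega(N)$. To our knowledge, neither sublinear delay nor a matching lower bound was known for this class. The protocol of [9] lies outside it, and our lower bound shows that a clock alone cannot reproduce its constant delay on a fixed number of channels.

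The intuition is as follows. Using probability $1/m$ on a fraction slightly above $1/\kappa$ of the control slots stops the backlog from crossing the level $m$, except after a time exponential in $m$. One such barrier is needed at $m=N$ for stability. Below a barrier at $m$, a second one at order $\log m$ is crossed only once in a time polynomial in $m$. A rare, prearranged sweep of the access probability can then bring the backlog back under it. The number of barriers that the control channels can support is $\lfloor\kappa\rfloor$.

Two ingredients have precedents. Sweeping the access probability through a range of values appears in the Decay and sawtooth procedures [10], [11]. Conditioning on a burst that keeps a channel jammed is the basis of instability proofs for backoff protocols [13], [14].

Section II gives the model and the main theorem. Section III constructs the schedule, and Section IV proves the lower bound. Section V derives the consequences for network design, and Section VI concludes. Table I lists the notation.

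**Table I. Notations**

| Notation | Description |
|---|---|
| $N$, $K$, $M_C$ | Numbers of nodes, control channels and data channels |
| $\lambda=\Lambda/N$ | Arrival probability per node and slot |
| $p_j(t)$ | Access probability on control channel $j$ in slot $t$ |
| $\chi$ | Probability that a lone request is received |
| $p_c$ | Probability that a data channel is unavailable |
| $\mu$, $\nu$ | Probabilities per slot that a packet is completed and that a holding period ends |
| $\beta=\mu/\nu$ | Probability that a reservation completes its packet |
| $s=\chi\beta/e$ | Aloha capacity of one control channel, in packets per slot |
| $\kappa=Ks/\Lambda$ | Ratio of control capacity to load |
| $Z_i$ | Packets of node $i$ that still need a reservation |
| $X$, $Y$, $h$ | $\sum_iZ_i$, number of nodes with $Z_i>0$, number of nodes holding a channel |

## II. System Model

### A. Network and Access Schedules

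We use the model of [1] with $K$ control channels. Each node has an infinite buffer. Packet lengths are geometric with parameter $q>0$, and $\eta>0$ is the capture probability on a data channel. Each slot has five steps, and all random choices are independent.

1. Each data channel is unavailable with probability $p_c<1$. Under the *buffering* protocol, a node holding an unavailable channel keeps it. Under the *switching* protocol, it releases the channel at once.
2. Each node with a nonempty queue and no channel *competes*. It sends a request on control channel $j$ with probability $p_j(t)$, and it sends at most one request. A request that is alone on its channel wins with probability $\chi>0$.
3. Each node holding an available channel completes its packet with probability $q\eta$, in which case it releases the channel.
4. The winners are *granted* free data channels, as long as any remain, for use from the next slot.
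5. Each node receives a packet with probability $\lambda=\Lambda/N$.

A *schedule* is any deterministic sequence $p_j(t)\ge0$ with $\sum_jp_j(t)\le1$. It may depend on all network parameters. In a *clustered schedule*, the nodes and the control channels are partitioned into clusters, and each cluster follows its own schedule on its own control channels. The data channels may be shared or divided among the clusters.

Let $Q_i(t)$ be the number of packets at node $i$ at the start of slot $t$, the network being initially empty. In accordance with Little's law, the mean delay is

$$D=\limsup_{H\to\infty}\frac1{\Lambda H}\sum_{t<H}\sum_iE[Q_i(t)].$$

Always $D\ge1$. Let $D^*$ be the infimum of $D$ over all clustered schedules.

### B. Common Description of the Two Protocols

Let $\mu=q\eta(1-p_c)$. Put $\nu=\mu$ for buffering and $\nu=\mu+p_c$ for switching. The holding period that follows a grant ends in each slot with probability $\nu$. Independently of its length, it ends by completing the packet with probability $\beta=\mu/\nu$. We reveal this outcome at the time of the grant, and call the grant *final* if the packet will be completed.

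Let $Z_i$ equal $Q_i-1$ if node $i$ holds a channel under a final grant, and $Q_i$ otherwise. Then $Z_i$ increases by one at an arrival and decreases by one at a final grant. Every competing node has $Z_i>0$, and every node with $Z_i>0$ and no channel competes. The quantities $X$, $Y$ and $h$ of Table I are measured at the start of a slot.

### C. Main Result

Define

$$s=\frac{\chi\beta}{e},\qquad \kappa=\frac{Ks}{\Lambda},\qquad L_1=N,\qquad L_{r+1}=\max\{1,\ln L_r\}.$$

**Theorem 1.** *Fix $\Lambda,\chi,p_c,q,\eta$, one of the two protocols, and $\delta\in(0,1)$. There are constants $C$ and $M_0$, depending only on these, such that the following hold for all integers $K,r\ge1$ and $N\ge C$.*

*(a) If $\kappa\ge(1+\delta)r$ and $M_C\ge M_0K$, there is a periodic schedule, with a single cluster, for which*
$$D\le C\,L_r .$$

*(b) If $\kappa\le(1-\delta)(r+1)$, then for every $M_C$ and every clustered schedule,*
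$$D\ge e^{-(2K)^C}L_r .$$

*(c) If $\kappa\le1-\delta$ and $N\ge(2K)^C$, every clustered schedule has $D=\infty$.*

In particular, suppose that $K$ is fixed, $r<\kappa<r+1$, and $M_C$ is at least a suitable constant. Then

$$D^*=\Theta(L_r)\qquad(N\to\infty).\tag{1}$$

This includes the default setting $M_C=N$ of [1].

## III. Periodic Access Schedule: Delay Analysis

This section proves Theorem 1(a). No constant in it depends on $K$, $r$ or $N$.

### A. Lanes and Blocks

Choose positive integers $a,f$ with $\Lambda/s<a/f\le(1+\delta)\Lambda/s$. A *lane* is a periodic set of (slot, control channel) pairs with exactly $a$ pairs in each frame of $f$ slots. Since $ra\le Kf$, there are $r$ disjoint lanes. Put $\rho_0=\Lambda f/(as)<1$. Choose $\gamma\in(0,1/2)$ so small that

$$\rho:=1-2\gamma\quad\text{satisfies}\quad\rho_0\le(1-\gamma)^3\rho.\tag{2}$$

Time is divided into *blocks* of $B$ slots, where $B$ is a multiple of $f$. A lane has *scale* $b$ in a block if all its pairs in that block use the probability $1/b$. Pairs outside the lanes in use have probability zero. Throughout this section, all scales are integers in $[b_0,N]$, and

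$$\sum_jp_j(t)\le 2a/b_0\le1\quad\text{for all }t.\tag{3}$$

The constant $b_0$ will be enlarged finitely many times.

### B. Reservation Probability in a Block

Fix a lane and a block. Let $A_i$ be the number of arrivals at node $i$ in the block, and let $A=\sum_iA_i$. If $Z_i>0$ at the start of the block, let $W_i$ indicate that the first request of node $i$ in the block is sent on this lane and obtains a final grant. Otherwise let $W_i=0$.

**Lemma 1.** *The constants $B$, $M_0$ and $b_0$ can be chosen so that the following holds. Suppose that the lane has scale $b$ and the block starts in a state with $Y\le b$. Then, for each node with $Z_i>0$,*

$$E[W_i\mid\text{all arrivals in the block}]\ge(1-\gamma)\frac{B\Lambda}{\rho_0b}\,e^{-2A/b}.$$

*Proof.* Number the slots of the block $u=0,\dots,B-1$. Let $\mathcal E_u$ be the event that, at the start of slot $u$, node $i$ has sent no request in the block, its initial holding period (if any) has ended, and $h(u)\le M_C-K$.

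There are at most $K$ grants per slot, and $\nu\ge\mu$. Hence, whatever the arrivals, $E[h(u)]\le M_C(1-\mu)^u+K/\mu$. For $M_0\ge2$, Markov's inequality and (3) give

$$\sum_{u<B}\Pr(\mathcal E_u^c)\le\frac{2aB^2}{b_0}+\frac3\mu+\frac{2B}{\mu M_0}.$$

Choose $B$, and then $M_0$ and $b_0$, so that this is at most $\gamma B/f$. The lane has $aB/f$ pairs in the block, and at most $a$ in any slot. The sum of $\Pr(\mathcal E_u)$ over its pairs $(u,j)$ is therefore at least $(1-\gamma)aB/f$.

On $\mathcal E_u$, node $i$ competes against at most $b-1+A$ other nodes, and every winner receives a channel. Node $i$ then obtains a final grant through the pair $(u,j)$ with probability at least

$$\frac{\chi\beta}{b}\Big(1-\frac1b\Big)^{b-1+A}\ge\frac sb\,e^{-2A/b}.$$

These events are disjoint for distinct pairs. Summing them and using $as/f=\Lambda/\rho_0$ proves the lemma. ∎

### C. Comparison with Independent Queues

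Let $\theta_b=B\Lambda/(\rho b)$, which is at most $1$ when $b_0$ is large. The *reference queue* at scale $b$ has the transition operator

$$R_b\varphi(z)=E\,\varphi\big((z-\xi)^++A_1\big),$$

where $\xi$ is Bernoulli$(\theta_b)$ and $A_1$ is an independent Binomial$(B,\lambda)$ variable.

Put $\varepsilon=\gamma/(aB)$. Call a positive function $\varphi$ *regular* if $1\le\varphi(z+1)/\varphi(z)\le1+\varepsilon$ for all $z\ge0$. Two reference queues started at $z$ and $z+1$ with the same inputs differ by $0$ or $1$ after a step. Thus $R_b$ preserves regularity.

**Lemma 2.** *If $b_0$ is large enough, then under the assumptions of Lemma 1 the values $Z_i'$ at the end of the block satisfy, for every regular $\varphi$,*

$$E\prod_i\varphi(Z_i')\le\prod_iR_b\varphi(Z_i).$$

*Proof.* Let $\alpha_i=1-\varphi(Z_i+A_i-1)/\varphi(Z_i+A_i)$ if $Z_i>0$, and $\alpha_i=0$ otherwise. Then $0\le\alpha_i\le\varepsilon$. Since $\sum_iW_i\le aB$, we have $\sum_i\alpha_iW_i\le\gamma$. From $Z_i'\le Z_i+A_i-W_i$ we obtain

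$$\prod_i\varphi(Z_i')\le\prod_i\varphi(Z_i+A_i)(1-\alpha_iW_i)\le\Big[1-(1-\gamma)\sum_i\alpha_iW_i\Big]\prod_i\varphi(Z_i+A_i).$$

Let $\tilde E$ be the expectation under the arrival law reweighted in proportion to $\prod_i\varphi(Z_i+A_i)$. Conditioning on the arrivals and applying Lemma 1 gives

$$\frac{E\prod_i\varphi(Z_i')}{\prod_iE\,\varphi(Z_i+A_i)}\le1-(1-\gamma)^2\frac{B\Lambda}{\rho_0b}\sum_i\tilde E\big[\alpha_ie^{-2A/b}\big].\tag{4}$$

Under $\tilde E$, the $A_i$ remain independent, and $\tilde EA_i\le(1+\varepsilon)^BB\lambda\le3B\lambda$. Also, $\alpha_i$ depends only on $A_i$, and $A_i\le B$. By Jensen's inequality, for large $b_0$,

$$\tilde E\big[\alpha_ie^{-2A/b}\big]\ge e^{-2(B+3B\Lambda)/b}\,\tilde E\alpha_i\ge(1-\gamma)\tilde E\alpha_i.$$

By (2), the right side of (4) is at most $1-\theta_b\sum_i\tilde E\alpha_i\le\prod_i(1-\theta_b\tilde E\alpha_i)$. Finally,

$$(1-\theta_b\tilde E\alpha_i)\,E\,\varphi(Z_i+A_i)=R_b\varphi(Z_i).\qquad∎$$

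For the rest of this section, time $n$ counts blocks. Suppose that a lane has scales $b(0),b(1),\dots$, and let $\sigma$ be the first $n$ with $Y(n)>b(n)$. Let $Z_i^*(n)$ be reference queues with these scales, started at $Z_i(0)$. Iterating Lemma 2 backwards in time gives, for regular $\varphi$,

$$E\Big[\prod_i\varphi(Z_i(n));\ \sigma\ge n\Big]\le\prod_iE\,\varphi(Z_i^*(n)).\tag{5}$$

This holds whatever the other lanes do, provided that (3) holds.

We need two estimates for the reference queues. Let $v(z)=(1+\varepsilon)^z-1$ and $V(n)=\sum_iE\,v(Z_i^*(n))$. Since $b\le N$, we have $B\lambda\le\rho\theta_b$. Therefore

$$(1+\lambda\varepsilon)^B\Big(1-\frac{\theta_b\varepsilon}{1+\varepsilon}\Big)\le e^{-\varepsilon\gamma\theta_b}=e^{-c_1/b},\qquad c_1=\varepsilon\gamma B\Lambda/\rho.$$

It follows that $R_bv(z)\le e^{-c_1/b}v(z)$ for $z>0$. Moreover, $R_bv(0)\le2\varepsilon B\lambda$. Suppose that the scale is at most $b$ in the $j$ blocks preceding time $n$. Then, for a constant $C_1$,

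$$V(n)\le e^{-c_1j/b}\,V(n-j)+C_1b,\tag{6}$$

$$\sum_i\Pr(Z_i^*(n)>0)\le\rho b+\varepsilon^{-1}e^{-c_1j/b}\,V(n-j).\tag{7}$$

Inequality (6) follows by summing the one-step bounds. For (7), dominate each queue from time $n-j$ on by a queue of constant scale $b$. Started at $z$, this queue avoids zero for $j$ steps with probability at most $e^{-c_1j/b}v(z)/\varepsilon$, because $v\ge\varepsilon$ away from zero. After reaching zero it stays below the stationary queue with the same inputs. By flow balance, the stationary queue is nonempty with probability $B\lambda/\theta_b=\rho b/N$.

### D. Descent of One Lane

Fix an integer $C_2\ge1$ with $C_2\ln(1+\varepsilon)\ge C_1+2$, and put $c=\varepsilon\gamma/2$. For integers $x$ and $m$, the *$(x,m)$-descent* is the sequence of scales

$$b(n)=\max\Big\{m,\ \min\{N,\lceil x/\gamma\rceil\}-\lfloor n/x^3\rfloor\Big\}.$$

**Lemma 3.** *Let $b_0$ be large enough and $b_0\le m\le\min\{x,N\}$. If a lane follows the $(x,m)$-descent from any state with $X(0)\le x$, then*

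$$\Pr\big(X(n)>C_2m\big)\le(n+1)e^{-cm}\qquad\text{for all }n\ge x^5.$$

*Proof.* We have $V(0)\le(1+\varepsilon)^{X(0)}\le e^x$ and $b(0)\le2x/\gamma$. By (6), $V(n)\le e^x+C_1b(0)$ for all $n$. Hence, when $b_0$ is large,

$$\varepsilon^{-1}e^{-c_1x^3/b(0)}\sup_nV(n)\le1.\tag{8}$$

We claim that, whenever $b(n)<N$,

$$\sum_i\Pr(Z_i^*(n)>0)\le(1-\gamma)b(n).\tag{9}$$

If $n<x^3$, the scale has been constant, and $b(n)<N$ implies $x\le\gamma b(n)$. At most $x$ queues were initially nonempty. Each of the others is nonempty at time $n$ with probability at most $\rho b(n)/N$. This gives (9). If $n\ge x^3$, the scale was at most $\min\{N,b(n)+1\}$ in the last $x^3$ blocks. By (7) and (8), the sum is at most $\rho(b(n)+1)+1$, which gives (9) for large $b_0$.

Apply (5) to $\varphi(z)=1+\varepsilon\mathbf 1\{z>0\}$. If $b(n)<N$, then (9) and $\varepsilon\le\gamma$ give

$$\Pr(\sigma=n)\le(1+\varepsilon)^{-b(n)}e^{\varepsilon(1-\gamma)b(n)}\le e^{-cb(n)}\le e^{-cm}.$$

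If $b(n)=N$, then $\sigma=n$ is impossible. Thus $\Pr(\sigma<n)\le ne^{-cm}$.

For $n\ge x^5$, the scale has been $m$ for at least $x^3$ blocks. By (6) and (8), $V(n)\le(C_1+1)m$. Now apply (5) to $\varphi(z)=(1+\varepsilon)^z$:

$$\Pr\big(X(n)>C_2m,\ \sigma\ge n\big)\le(1+\varepsilon)^{-C_2m}e^{V(n)}\le e^{-m}.$$

Adding the two bounds proves the lemma. ∎

### E. Nested Descents

Define

$$m_1=N,\qquad x_\ell=C_2m_\ell,\qquad m_{\ell+1}=\lceil(12/c)\ln x_\ell\rceil.$$

Choose a constant $m_*$ such that $m_\ell\ge m_*$ implies $m_{\ell+1}\ge b_0$ and $2x_{\ell+1}^8\le x_\ell$. Let $r'$ be the least $\ell$ for which $\ell=r$ or $m_\ell<m_*$. For $N\ge b_0$, the schedule is as follows.

- Lane $1$ always has scale $N$.
- For $2\le\ell\le r'$, lane $\ell$ follows the $(x_{\ell-1},m_\ell)$-descent and restarts it every $T_\ell$ blocks. Here $T_\ell$ is the power of two in $[x_{\ell-1}^8,2x_{\ell-1}^8)$.

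The numbers $m_1,\dots,m_{r'}$ at least halve at each step and are all at least $b_0$, so (3) holds. For $2\le\ell<r'$, the period $T_{\ell+1}$ divides $T_\ell$ and is at most $x_{\ell-1}$.

For lane $1$ we have $\sigma=\infty$. Equations (5) and (6) give $E(1+\varepsilon)^{X(n)}\le e^{C_1N}$ for all $n$. Hence

$$\Pr(X(n)>x_1+y)\le e^{-N}(1+\varepsilon)^{-y}\qquad(y\ge0).\tag{10}$$

Let $F_\ell(n)=\Pr(X(n)>x_\ell)$, and let $n_\ell=T_\ell\lfloor n/T_\ell\rfloor$ be the latest restart of lane $\ell$. Apply Lemma 3 at time $n_\ell$. Since $T_\ell e^{-cm_\ell}\le2x_{\ell-1}^{-4}$,

$$F_\ell(n)\le F_{\ell-1}(n_\ell)+\mathbf 1\{n\bmod T_\ell<x_{\ell-1}^5\}+2x_{\ell-1}^{-4}.$$

We iterate this inequality. At a level $2\le j<\ell$, it is used at time $n_{j+1}$. This time lies in the same period of lane $j$ as $n$, and it is within $T_{j+1}\le x_{j-1}$ of $n$. Consequently,

$$F_\ell(n)\le e^{-N}+\sum_{j=2}^{\ell}\Big[\mathbf 1\{n\bmod T_j<2x_{j-1}^5\}+2x_{j-1}^{-4}\Big].$$

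The long-run average of the right side is at most $e^{-N}+8x_{\ell-1}^{-3}$. Now use

$$X\le x_{r'}+\sum_{\ell=2}^{r'}x_{\ell-1}\mathbf 1\{X>x_\ell\}+(X-x_1)^+.$$

With (10), this bounds the long-run average of $E[X(n)]$ by

$$x_{r'}+2x_1e^{-N}+8\sum_{\ell=2}^{r'}x_{\ell-1}^{-2}+O(1)=x_{r'}+O(1).$$

Inside a block, $E[X]$ increases by at most $B\Lambda$. Each packet also spends a mean time of $1/\nu$ under its final grant. Therefore $D\le C_2m_{r'}/\Lambda+O(1)$.

It remains to bound $m_{r'}$. If $m_\ell\le C_3L_\ell$, then

$$m_{\ell+1}\le\big[(12/c)(\ln(C_2C_3)+1)+1\big]L_{\ell+1}\le C_3L_{\ell+1},$$

provided that the constant $C_3$ is large. By induction, $m_{r'}\le\max\{m_*,C_3L_r\}$. This proves Theorem 1(a). ∎

## IV. Arbitrary Access Schedules: Delay Lower Bound

This section proves Theorem 1(b) and (c). We allow $r=0$, which corresponds to (c). A positive quantity is called *moderate* if it is at most $(2K)^C$, where $C$ depends only on the fixed parameters and $\delta$.

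### A. Choice of a Cluster and a Range of Scales

We may assume that every cluster has a control channel, since otherwise $D=\infty$. Clusters with fewer than $\delta N/(2K)$ nodes then contain fewer than $\delta N/2$ nodes in total. Hence some cluster has $N'\ge\delta N/(2K)$ nodes and $K'$ control channels, with $K'/N'\le K/((1-\delta/2)N)$. Put

$$\Lambda'=\lambda N',\qquad d=\delta\Lambda'/20.$$

Then $1/d$ is moderate. The assumption $\kappa\le(1-\delta)(r+1)$ gives

$$\frac{sK'}{r+1}\le(1-\delta/2)\Lambda'=\Lambda'-10d.\tag{11}$$

From now on, all nodes, control channels and counts refer to this cluster.

The *scale* of channel $j$ in slot $t$ is $1/p_j(t)\in[1,\infty]$. For an interval $I$ of scales, let $w_I(t)$ be the number of channels whose scale in slot $t$ lies in $I$. Given a horizon $H$, call a slot $u<H$ *deficient* if

$$s\sum_{t=u}^{u+j-1}w_I(t)\le(\Lambda'-9d)\,j\qquad\text{for all }1\le j\le H-u.\tag{12}$$

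Call $I$ *underserved* if it has at least $\delta H/20$ deficient slots for infinitely many $H$.

**Lemma 4.** *In any partition of $(0,\infty]$ into $r+1$ intervals, some interval is underserved.*

*Proof.* We use the covering argument of the maximal ergodic lemma. Fix $H$. By (11), some interval $I$ has $s\sum_{t<H}w_I(t)\le(\Lambda'-10d)H$. Scan the slots from $0$. At a deficient slot, advance by one. At any other slot, jump over a segment that violates (12).

These segments are disjoint, so their total length is at most $H(\Lambda'-10d)/(\Lambda'-9d)$. The remaining slots are deficient, and they number at least $dH/\Lambda'=\delta H/20$. One of the $r+1$ intervals occurs for infinitely many $H$. ∎

We will use three further facts.

First, suppose that $G\ge2$ nodes compete. A given competitor is alone on a channel of probability $p$ with probability

$$p(1-p)^{G-1}\le\frac{\zeta e^{-\zeta}}{G-1}\le\frac1{G-1}\min\Big\{\frac1e,\frac1\zeta\Big\},\qquad\zeta=(G-1)p.\tag{13}$$

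Its probability of a final grant on that channel is at most $\chi\beta$ times this, whatever the state of the data channels.

Second, attach an independent geometric$(\nu)$ holding time to every (slot, control channel) pair, including negative slots, to be used if that pair produces a grant. Let $\bar h(t)$ count all such periods that cover the start of slot $t$. Then $h\le\bar h$, and $\bar h$ is stationary, ergodic and independent of the arrivals. Each $\bar h(t)$ is a sum of independent indicators with total mean at most $K/\mu$. Thus

$$\Pr(\bar h(t)\ge x)\le e^{K/\mu}2^{-x}.\tag{14}$$

Third, let $\mathcal M_j$ be a martingale with $\mathcal M_0=0$, whose increments have conditional variance at most $\omega$. The Dubins–Savage inequality [15] gives, for $x,g>0$,

$$\Pr(\mathcal M_j\le-x-gj\text{ for some }j)\le\frac1{1+xg/\omega}.\tag{15}$$

### B. An Underserved Bounded Range

**Lemma 5.** *There is a moderate $\Gamma$ with the following property. If $m'\ge0$, $\Gamma(m'+1)\le m\le N'$, and $I=(m',m]$ is underserved, then*

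$$D\ge m\,e^{-\Gamma(m'+1)}.$$

*Proof.* Let $y=\lceil\Gamma_0(m'+1)\rceil$. Choose the moderate number $\Gamma_0$ so large that

$$\frac y4-1\ge\frac{2K(m'+1)}d,\qquad y\ge10d,\qquad\frac{2(\Lambda+K^2)}{yd}\le\frac18,\qquad\frac{e^{K/\mu}2^{-y/4}}{1-2^{-d}}\le\frac18.\tag{16}$$

Put $z=dm/(K+\Lambda)$ and $T=\lfloor z/(16\Lambda)\rfloor$. For a large enough moderate $\Gamma$, the hypothesis implies $y\le z/2$ and $(K+1)y\le N'/2$. Fix a horizon $H$ and a deficient slot $u$ with $y\le u<H-T$.

*The burst.* Consider the event that, in each of the $y$ slots before $u$, packets arrive at $K+1$ nodes not selected in the earlier slots of this period. In each slot we select $K+1$ such nodes by a fixed rule. At least $N'/2$ nodes are always unselected. They contain $K+1$ disjoint groups of size at least $N'/(4(K+1))$, and it suffices that every group receives a packet. The burst therefore has probability at least

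$$\big(1-e^{-\Lambda'/(4(K+1))}\big)^{(K+1)y}\ge e^{-\Gamma_1y},$$

with $\Gamma_1$ moderate. At most $Ky$ grants occur during the burst, so at least $y$ nodes have $Z_i(u)>0$. We condition on the burst, which depends only on arrivals.

*The drift.* Let $S(u)$ consist of $y$ of these nodes. In each slot $t\ge u$, a node of $S(t)$ leaves the set if it obtains a final grant, and a node outside $S(t)$ joins if it receives a packet. All nodes of $S(t)$ have $Z_i(t)>0$. Hence $X(t)\ge|S(t)|$, and the number $G$ of competitors is at least $|S(t)|-h(t)$.

Let $\tau$ be the first $t\ge u$ with $|S(t)|>z$ or $|S(t)|-h(t)<y/4$. For $u\le t<\tau$, the conditional means in slot $t$ satisfy the following bounds.

- The mean number of nodes joining is $\Lambda'-\lambda|S(t)|\ge\Lambda'-d$, because $\lambda m\le\Lambda$.
- The mean number leaving through scales above $m$ is at most $Kz/m\le d$.
- By (13) and (16), the mean number leaving through all other scales is at most
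$$s\,w_I(t)+\frac{K(2m'+1)}{y/4-1}\le s\,w_I(t)+d.$$

By (12), for $j\le\min\{T,\tau-u\}$,

$$|S(u+j)|\ge y+6dj+\mathcal M_j,$$

where $\mathcal M$ is the martingale part of $|S|$. Its increments have conditional variance at most $\Lambda+K^2$.

*The growth.* Each of the following events has conditional probability at most $1/8$:

- $\mathcal M_j\le-y/2-dj$ for some $j$, by (15) and (16);
- $\bar h(u+j)>y/4+dj$ for some $j$, by (14) and (16);
- more than $z/2$ packets arrive in the $T$ slots starting at $u$, by Markov's inequality.

If none of them occurs, then for all $j\le\min\{T,\tau-u\}$,

$$y/2+5dj\le|S(u+j)|\le z,\qquad|S(u+j)|-h(u+j)\ge y/4.$$

It follows that $\tau>u+T$ and $X(u+T)\ge5d(T+1)\ge5dz/(16\Lambda)$. Removing the conditioning gives

$$E[X(u+T)]\ge\frac12e^{-\Gamma_1y}\,\frac{5dz}{16\Lambda}.$$

For infinitely many $H$, this holds for at least $\delta H/20-y-T$ slots $u$. Therefore

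$$D\ge\frac{\delta}{20\Lambda}\cdot\frac{5d^2m}{32\Lambda(K+\Lambda)}\,e^{-\Gamma_1y}\ge m\,e^{-\Gamma(m'+1)}$$

for a large enough moderate $\Gamma$. ∎

### C. An Underserved Top Range

**Lemma 6.** *There is a moderate $\Gamma$ with the following property. If $m'\ge0$, $\Gamma(m'+1)\le N'$, and $I=(m',\infty]$ is underserved, then $D=\infty$.*

*Proof.* Take $\Gamma$ so large that the hypothesis implies

$$N'\ge20/\delta,\qquad2Km'/N'\le d,\qquad e^{K/\mu}2^{-\delta N'/20}<d/N'.$$

Let $y$ be a large integer, which may now depend on $N$. Let $u\ge2y$ be deficient for the horizon $H$. Condition on every node receiving a packet in each of the $2y$ slots before $u$. This has probability $\lambda^{2yN'}$. A node cannot obtain final grants in two consecutive slots, so $Z_i(u)\ge y$ for all $i$.

Call a slot *crowded* if $\bar h>\delta N'/20$ in it. In any other slot in which all $Z_i$ are positive,

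$$G-1\ge N'(1-\delta/10)=N'(1-2d/\Lambda').$$

By (13), a given node then obtains a final grant with probability at most

$$\frac{s\,w_I(t)+d}{N'(1-2d/\Lambda')}.$$

By (12), the sum of these bounds over the $j$ slots starting at $u$ is at most

$$\lambda j\,\frac{\Lambda'-8d}{\Lambda'-2d}\le\Big(\lambda-\frac{6d}{N'}\Big)j.$$

By (14), a slot is crowded with probability less than $d/N'$. Consider the following two statements, each for all $j\ge0$:

- at most $y/4+dj/N'$ of the $j$ slots starting at $u$ are crowded;
- the martingale part of every $Z_i(u+j)-Z_i(u)$ is at least $-y/4-dj/N'$.

By the ergodic theorem and (15), we can choose $y$, independently of $u$ and $H$, so that both hold with conditional probability at least $1/2$. In that case,

$$Z_i(u+j)\ge y/2+4dj/N'$$

for all $i$, up to and including the earlier of $H$ and the first time some $Z_i$ vanishes. Hence no $Z_i$ vanishes by time $H$, and

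$$E[X(u+j)]\ge2dj\,\lambda^{2yN'}\qquad(0\le j\le H-u).$$

For infinitely many $H$, there is a deficient slot with $2y\le u\le H-\delta H/40$. For these $H$, the sum $\sum_{t<H}E[X(t)]$ is at least a fixed positive multiple of $H^2$. Thus $D=\infty$. ∎

### D. Counting the Ranges

Take one moderate $\Gamma\ge2$ that works in Lemmas 5 and 6. If $r=0$, the interval $(0,\infty]$ is underserved by Lemma 4. Lemma 6 then gives $D=\infty$ whenever $N'\ge\Gamma$, which proves (c).

Let $r\ge1$, and put $\Gamma'=8K\Gamma/\delta$. If $L_r<\Gamma\Gamma'$, then (b) follows from $D\ge1$. Otherwise define

$$n_1=\frac{N'}{2\Gamma},\qquad n_{j+1}=\frac{\ln n_j}{4\Gamma}\quad(1\le j<r).$$

We have $n_j\ge L_j/\Gamma'$ for all $j\le r$. This is clear for $j=1$. For the induction step, $L_{j+1}\ge L_r\ge2\ln\Gamma'$ gives

$$n_{j+1}\ge\frac{L_{j+1}-\ln\Gamma'}{4\Gamma}\ge\frac{L_{j+1}}{8\Gamma}\ge\frac{L_{j+1}}{\Gamma'}.$$

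In particular, $n_1>\dots>n_r\ge\Gamma$. By Lemma 4, one of the $r+1$ intervals

$$(0,n_r],\quad(n_r,n_{r-1}],\quad\dots,\quad(n_2,n_1],\quad(n_1,\infty]$$

is underserved.

- If it is $(n_1,\infty]$, then $\Gamma(n_1+1)\le N'$, and Lemma 6 gives $D=\infty$.
- If it is $(n_{j+1},n_j]$, then $\Gamma(n_{j+1}+1)\le\frac12\ln n_j$, and Lemma 5 gives $D\ge\sqrt{n_j}\ge n_{j+1}\ge n_r$.
- If it is $(0,n_r]$, Lemma 5 gives $D\ge e^{-\Gamma}n_r$.

In every case $D\ge e^{-\Gamma}L_r/\Gamma'$. This proves Theorem 1(b). ∎

## V. Consequences for Network Design

### A. Impact of Clustering and of a Constant Access Probability

The upper bound in (1) uses a single cluster, while the lower bound allows any clustering. Under the assumptions of (1), clustering therefore improves the optimal delay by at most a constant factor. With constant access probabilities, as in [1], the delay stays linear.

**Corollary 1.** *Fix $K$. If each cluster uses one constant probability on all its control channels, then $D=\Omega(N)$, for every fixed $\Lambda>0$ and every $M_C$.*

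*Proof.* Lemmas 5 and 6 use only $N'\ge\delta N/(2K)$, and not (11). Apply them to the largest cluster, with $\delta=1/2$ and $N$ large. One of the intervals $(0,n_1]$ and $(n_1,\infty]$ contains no scale in use, so it is underserved. Hence $D\ge e^{-\Gamma}N'/(2\Gamma)$. ∎

### B. Impact of the Number of Control Channels

Consider the buffering protocol with $\chi=0.85$, $\Lambda=0.25$ and enough data channels, so that $\kappa\approx1.25K$. With one, two and three control channels, the optimal delays are $\Theta(N)$, $\Theta(\log N)$ and $\Theta(\log\log N)$.

No fixed number of control channels gives bounded delay, but a very slowly growing number does. Let $\log^*N$ be the least $r$ with $L_r=1$.

**Corollary 2.** *Fix $\delta\in(0,1)$, and let $K$ depend on $N$.*

*(i) If $K\ge(1+\delta)\dfrac{e\Lambda}{\chi\beta}\log^*N$ and $M_C\ge M_0K$, then $D^*=O(1)$.*

*(ii) If $K\le(1-\delta)\dfrac{e\Lambda}{\chi\beta}\log^*N$, then $D^*\to\infty$ as $N\to\infty$.*

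*Proof.* Part (i) is Theorem 1(a) with $r=\log^*N$. For (ii), take $r+1=\lceil(1-\delta/2)\log^*N\rceil$, so that $\kappa\le(1-\delta/2)(r+1)$. Then $L_r$ is at least a tower of exponentials of height $(\delta/2)\log^*N-O(1)$, while $K=O(\log^*N)$. The bound of Theorem 1(b), applied with $\delta/2$, tends to infinity. ∎

### C. Switching MAC Protocol

Switching multiplies $\kappa$ by $\beta_{\rm sw}=\mu/(\mu+p_c)$. Let $\kappa_0=K\chi/(e\Lambda)$ with $K$ fixed. Suppose that $\kappa_0$ and $\beta_{\rm sw}\kappa_0$ both exceed $1$ and are not integers, and that there are enough data channels. By (1),

$$D^*_{\rm buffering}=\Theta\big(L_{\lfloor\kappa_0\rfloor}\big),\qquad D^*_{\rm switching}=\Theta\big(L_{\lfloor\beta_{\rm sw}\kappa_0\rfloor}\big).$$

Under these assumptions, buffering is never worse in order of magnitude, in agreement with the observations of [1]. The gap can be several exponentials wide. For example, take $K=1$, $\Lambda=0.1$, $p_c=0.15$, $\chi=0.85$, $\eta=1$ and $q=0.2$. Then $\kappa_0\approx3.13$ and $\beta_{\rm sw}\kappa_0\approx1.66$. The optimal delay is $\Theta(\log\log N)$ with buffering and $\Theta(N)$ with switching.

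## VI. Conclusion

We determined the order of the optimal delay of open-loop Aloha reservation, for homogeneous nodes, memoryless channels, enough data channels and non-integer $\kappa$. Control capacity is useful in whole multiples of the reservation load. The first multiple gives stability, and each further one replaces the delay by its logarithm.

Several questions remain. At an integer $\kappa=r\ge2$, Theorem 1 only places the optimal delay between the orders $L_r$ and $L_{r-1}$. The constants and periods of the construction are large and were not optimized, so we make no claim about small networks. With few data channels the lower bound still holds, but blocking may move the thresholds. Finally, the lower bound does not cover overlapping clusters, in which nodes that share a control channel follow different schedules.
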